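# Hardness of Facility Location and k-Median beyond Center Multipliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bartal, Charikar and Raz showed that metric facility location has a 3-approximation even if every center scales distances by its own multiplier. We determine how far this extends when every center charges its own nondecreasing concave function of the distance, with at most $p$ linear pieces. Assuming P ≠ NP, and with demands written in binary, the best polynomial time approximation ratio is $\ln p\pm O(\ln\ln p)$ for large $p$. The lower bound holds on the line. The same threshold determines the factor by which a $k$-median algorithm must exceed $k$ centers: above it the cost can be made nearly optimal, and below it even exponential ratios are unattainable. Already with two pieces, or with power laws whose exponents are arbitrarily close to 1, the $k$-median problem is inapproximable using $(1+\delta)k$ centers, for an absolute constant $\delta>0$.

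## 1. INTRODUCTION

Approximation algorithms for clustering usually rely on the triangle inequality to move a client from one center to another. It is therefore useful to know which non-metric costs they can tolerate.

We study the following problem. We are given centers and clients in a metric space. Client $j$ has a demand $w_j$. Center $i$ has an opening cost $F_i$ and a nondecreasing concave function $g_i$, its *tariff*. The goal is to choose a set $S$ of centers that minimizes

$$\sum_{i\in S}F_i+\sum_j w_j\min_{i\in S}g_i(d(i,j)).$$

In the $k$-median version there are no opening costs, and $|S|\le k$.

The case $g_i(x)=x$ is metric facility location. It has a 1.488-approximation [12] and is hard to approximate within 1.463 [9]. Byrka and Lewandowski [4] extended the best algorithms to concave functions that depend on the *client*. Arbitrary connection costs admit an $O(\log n)$-approximation for $n$ clients [10].

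Dependence on the *center* arose in the work of Bartal, Charikar and Raz [2] on min-sum $k$-clustering (see [3, 7] for later bounds on that problem). There, a cluster of size $r$ charges $rx+z/r$ at distance $x$. By adapting the algorithm of Jain and Vazirani [11], they obtain a 3-approximation for *facility location with center multipliers*, and their argument covers all affine tariffs. It also gives a bicriteria $k$-median approximation with $(1+\delta)k$ centers for every $\delta>0$. They point out that they cannot deduce a true $k$-median approximation.

For tariffs with $p$ linear pieces, treating each piece as a separate center gives ratio $3p$. We are not aware of earlier lower bounds beyond those inherited from the metric case. We prove two, both assuming P ≠ NP and allowing demands written in binary.

The first is that for large fixed $p$, facility location cannot be approximated within $\ln p-O(\ln\ln p)$. For $k$-median, no ratio up to exponential in the number of points is possible with $(\ln p-O(\ln\ln p))k$ centers. The hard tariffs are built from the functions $rx+z/r$ of [2], with each center offering only some of the sizes $r$. The construction also shows that the theorem of [2] cannot accommodate a second multiplier. For a common concave function $g$ given in the input, tariffs $a_i\,g(x)$ admit a 3-approximation, and so do tariffs $g(f_ix)$. Tariffs $a_i\,g(f_ix)$ are hard within $(1-\epsilon)\ln n$.

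The second lower bound shows that the bicriteria guarantee fails almost as soon as the tariffs are not affine. For an absolute constant $\delta>0$, no ratio up to exponential is possible for $k$-median with $(1+\delta)k$ centers. This holds for two pieces on the line. It also holds on ultrametrics for tariffs $f_ix^{\theta_i}$ with $1-\epsilon\le\theta_i\le1$. Two pieces thus separate facility location, which has a 6-approximation, from $k$-median.

We match the first lower bound in every metric space. For facility location we obtain ratio $\ln p+\ln\ln(3p)+O(1)$. For $k$-median we obtain ratio $1+\epsilon$ with $(\ln p+\ln\ln(3p)+O_\epsilon(1))k$ centers.

Our hard instances have exponentially large demands, and we determine the effect of this too. For unrestricted $p$ and total demand $W$, the threshold for facility location is $(1\pm o(1))\ln\ln W$. For $n$ explicitly listed unit demands we prove that the integrality gap is $(1\pm o(1))\ln\ln n$, but we claim no new NP-hardness.

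## 2. PRELIMINARIES

An instance has $m$ centers and $n$ clients, several of which may share a location. Demands are positive integers with sum $W$. All input numbers are rational and written in binary.

DEFINITION 1 (TARIFFS). *A $p$-piece tariff is the minimum of at most $p$ functions $b+fx$ with $b,f\ge0$. These functions are its pieces, and $f$ is the multiplier of the piece. A power tariff has the form $fx^\theta$ with $f>0$ and $0<\theta\le1$.*

Write $c_{ij}=g_i(d(i,j))$, $F(S)=\sum_{i\in S}F_i$ and $C(S)=\sum_jw_j\min_{i\in S}c_{ij}$. A *$(\rho,\beta)$-approximation* for $k$-median opens at most $\beta k$ centers, at cost at most $\rho$ times the optimum for $k$ centers. We call $\rho$ *at most exponential* if $\rho\le2^{(m+n)^c}$ for a constant $c$.

The standard relaxation of facility location is

$$\min\ F(y)+C(x)\qquad\text{subject to}\qquad\sum_ix_{ij}=1,\quad 0\le x_{ij}\le y_i,$$

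where $F(y)=\sum_iF_iy_i$ and $C(x)=\sum_{i,j}w_jc_{ij}x_{ij}$. Denote its optimum by $\mathrm{LP}$. The dual maximizes $\sum_jw_j\alpha_j$ over $\alpha\ge0$, subject to

$$\sum_jw_j\max(\alpha_j-c_{ij},0)\le F_i\qquad\text{for every }i.\tag{1}$$

The next lemma is the argument of [11] with the cleanup order of [2]. We repeat it in the generality we need.

LEMMA 1. *Suppose $g_i=b_i+h_i$, where $b_i\ge0$ and $h_1\le h_2\le\dots\le h_m$ are nonnegative, nondecreasing concave functions. Then a set $S$ with $C(S)+3F(S)\le3\,\mathrm{LP}$ can be found in polynomial time.*

PROOF. Raise all $\alpha_j$ from zero at the same rate. A center is *tight* once (1) holds with equality. Stop raising $\alpha_j$ as soon as $\alpha_j\ge c_{ij}$ for a tight center $i$, called the witness of $j$. This preserves (1).

Say that $j$ *pays* $i$ if $\alpha_j>c_{ij}$ at the end. Scan the tight centers by increasing index. Add each to $S$ unless some client pays both it and a center already in $S$. Every client then pays at most one center of $S$. The sum of $w_j\alpha_j$ over the clients that do so equals $F(S)$ plus the cost of connecting them to the centers they pay.

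Let $j$ be any other client, with witness $i$. If $i\in S$, we use $c_{ij}\le\alpha_j$. Otherwise some client $j'$ pays both $i$ and a center $i'\in S$ with $i'<i$. Client $j'$ stopped no later than the moment $i$ became tight, so $\alpha_{j'}\le\alpha_j$. Since $h_{i'}$ is nondecreasing, subadditive and at most $h_i$,

$$c_{i'j}\le c_{i'j'}+h_{i'}(d(j',i))+h_{i'}(d(i,j))\le c_{i'j'}+c_{ij'}+c_{ij}\le3\alpha_j.$$

Hence $C(S)+3F(S)\le3\sum_jw_j\alpha_j\le3\,\mathrm{LP}$. $\square$

The lemma applies to affine tariffs, to tariffs $a_i\,g(x)$, and to tariffs $g(f_ix)$. As in [2], one may guess the $k$-median optimum $C^*$ and set all opening costs to $C^*/(\delta k)$. For $0<\delta\le1$ this gives an $(O(1/\delta),1+\delta)$-approximation for $k$-median.

Our reductions start from set cover. We assume that sets are nonempty and that every element lies in some set. We write $N$ for the number of elements and $\tau$ for the size of a smallest cover. We use three known results. Unless P = NP, no polynomial time algorithm approximates

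- set cover with sets of size at most $p$ within $\ln p-c_0\ln\ln p$, where $c_0$ is an absolute constant and $p$ is any sufficiently large constant (Trevisan [15]);
- set cover within $(1-\epsilon)\ln N$, for any fixed $\epsilon>0$ (Dinur and Steurer [8]);
- vertex cover in cubic graphs within $1+\eta$, for an absolute constant $\eta>0$ (Alimonti and Kann [1]).

DEFINITION 2 (REPRESENTATION). *For an integer $K\ge2$, an instance $K$-represents a set system if its centers are the sets, its clients are the elements, and*

$$w_jc_{ij}\le2\ \text{ if set } i \text{ contains } j,\qquad w_jc_{ij}\ge K\ \text{ otherwise.}$$

LEMMA 2. *Suppose that every set system in some family can be $K$-represented by an instance from a class $\mathcal C$, in time polynomial in its size and $\log K$. Then polynomial time algorithms for $\mathcal C$ give polynomial time set cover algorithms for the family, as follows.*

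1. *A $\rho$-approximation for facility location with equal opening costs gives a $(\rho+1)$-approximation. This uses only $K=2N^2$.*
2. *A $(\rho,\beta)$-approximation for $k$-median, with $\rho$ at most exponential, gives a $\beta$-approximation.*
3. *A facility location algorithm with $C(S)+\rho F(S)\le\rho\,\mathrm{OPT}$, with $\rho$ at most exponential, gives an exact algorithm.*

PROOF. A cover has connection cost at most $2N$, while each uncovered element costs at least $K$.

For part 1, let $K=2N^2$ and set every opening cost to $K$. The optimum is at most $K(\tau+1/N)$. A solution $S$ that leaves $u$ elements uncovered costs at least $K(|S|+u)$, and it extends to a cover of size at most $|S|+u$. We obtain a cover of size at most $\rho\tau+\rho/N$. This suffices if $\rho\le N$. Otherwise, take one set per element.

For part 2, take $K>2N\rho$, run the algorithm for $k=1,\dots,m$, and return the smallest output that is a cover. For $k=\tau$ the output costs less than $K$, so it is a cover of size at most $\beta\tau$.

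For part 3, set the opening costs to $3N$ and take $K>\rho(3N^2+2N)$. Since $\mathrm{OPT}\le3N\tau+2N$, the output satisfies $C(S)<K$ and $|S|\le\tau+2/3$. $\square$

## 3. LOWER BOUNDS

Lemma 1 needs a single order on the centers that is valid at all distances. We defeat it by placing clients at widely separated distances, with different centers cheap at each distance. The demands are chosen to make all these distances equally important. Chakrabarty, Goyal and Krishnaswamy [5] use separated scales in a similar spirit for non-uniform $k$-center.

We first give a construction on the line and derive the logarithmic bounds. We then treat two pieces and power tariffs, the latter by a construction on a tree.

### 3.1 The basic construction

LEMMA 3. *If every set is a union of at most $p$ intervals of $\{1,\dots,N\}$, then the set system can be $K$-represented on the line with $p$-piece tariffs.*

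PROOF. Put all centers at the origin. Put client $e$ at $K^{2e}$, with demand $w_e=K^{N-e}$. To the interval $[s,t]$ assign the piece

$$\ell_{s,t}(x)=K^{-N}\left(K^s+K^{-t}x\right).$$

Then

$$w_e\,\ell_{s,t}(K^{2e})=K^{s-e}+K^{e-t}.$$

This is at most 2 if $s\le e\le t$, and exceeds $K$ otherwise. Let the tariff of a set be the minimum of the pieces of its intervals. $\square$

For a one-element interval, $K^{2N}\ell_{t,t}(x)=rx+z/r$ with $r=K^{N-t}$ and $z=K^{2N}$. These are the connection costs of the relaxation LP3 in [2].

LEMMA 4. *Every set system can be $K$-represented on the line with tariffs $g_i(x)=a_i\,g(f_ix)$, for a single piecewise linear tariff $g$.*

PROOF. Let the sets be $A_1,\dots,A_m$, and keep the locations and demands of Lemma 3. Define

$$T=\{iN+e: 1\le i\le m,\ e\in A_i\},\qquad g(x)=\min_{t\in T}\left(K^t+K^{-t}x\right).$$

Take $a_i=K^{-(i+1)N}$ and $f_i=K^{2iN}$. With $u=iN+e$ we have

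$$w_e\,g_i(K^{2e})=\min_{t\in T}\left(K^{t-u}+K^{u-t}\right).$$

This equals 2 if $u\in T$ and exceeds $K$ otherwise. Finally, $u\in T$ exactly when $e\in A_i$. $\square$

Both constructions take time polynomial in $m$, $N$ and $\log K$.

### 3.2 A logarithmic lower bound

THEOREM 1. *Assume P ≠ NP. The following hold for polynomial time algorithms on the line, with demands in binary and, for facility location, equal opening costs.*

1. *There is a constant $c$ such that, for every sufficiently large fixed $p$, facility location with $p$-piece tariffs has no $(\ln p-c\ln\ln p)$-approximation. With the same tariffs, $k$-median has no $(\rho,\ \ln p-c\ln\ln p)$-approximation with $\rho$ at most exponential.*
2. *For fixed $\epsilon>0$, facility location with tariffs $a_i\,g(f_ix)$, where $g$ is part of the input, cannot be approximated within $(1-\epsilon)\ln n$ for all large $n$. Nor can it be approximated within $(1-\epsilon)\ln\ln W$ for all large $W$.*

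PROOF. A set of size at most $p$ is a union of at most $p$ intervals. Part 1 therefore follows from Lemmas 2 and 3 and [15], with $c=c_0+1$.

For part 2 use Lemma 4 with $K=2N^2$. Then $n=N$ and $K^{N-1}\le W\le K^N$, so $\ln\ln W=(1+o(1))\ln N$. By Lemma 2, either algorithm would approximate set cover within $(1-\epsilon/2)\ln N$ for large $N$. Instances with bounded $N$ can be solved exactly, so this contradicts [8]. $\square$

The construction also gives an unconditional bound for unit demands.

COROLLARY 1. *For infinitely many $n$ there are instances on the line, with $n$ unit demands and piecewise linear tariffs, whose integrality gap is at least $(1-o(1))\ln\ln n$.*

PROOF. We use the standard random gap instance for set cover. Take $N$ sets, and put each element in each set independently with probability $q=1/\ln N$. With high probability every element lies in at least $(1-o(1))qN$ sets, so the fractional optimum is $\tau^*\le(1+o(1))/q$.

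Fix $\epsilon\in(0,1)$ and let $s=\lfloor(1-\epsilon)\ln N/q\rfloor$. For large $N$, any $s$ given sets miss a given element with probability $(1-q)^s\ge N^{-1+\epsilon/2}$. They therefore form a cover with probability at most $\exp(-N^{\epsilon/2})$. There are only $\exp(O(\ln^3N))$ choices of $s$ sets, so $\tau>s$ with high probability. As $\epsilon$ is arbitrary, there are systems with $\tau/\tau^*\ge(1-o(1))\ln N$.

Apply Lemma 3 with $K=2N^2$ and opening costs $K$. Integral solutions cost at least $K\tau$, while $\mathrm{LP}\le K(\tau^*+1/N)$. Replacing client $e$ by $w_e$ unit clients changes neither optimum, and gives $n\le K^N$. $\square$

### 3.3 Two pieces and power tariffs

We use a set system of Chan and Grant [6]. Let $G=(V,E)$ be a cubic graph with edges numbered $1,\dots,M$. The elements are the edges, together with four elements $v_1,\dots,v_4$ for each vertex $v$. If $e<e'<e''$ are the edges at $v$, there are five sets

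$$A_{v,1}=\{e,v_1\},\quad A_{v,2}=\{v_1,v_2\},\quad A_{v,3}=\{e',v_2,v_3\},$$
$$A_{v,4}=\{v_3,v_4\},\quad A_{v,5}=\{e'',v_4\}.$$

CLAIM 1. *A $(1+\delta)$-approximate cover of this system yields a $(1+5\delta)$-approximate vertex cover of $G$.*

PROOF. Covering $v_1,\dots,v_4$ takes at least two sets. The only pair that suffices is $A_{v,2},A_{v,4}$, and it covers no edge. So in a cover of size $2|V|+t$, the vertices using at least three sets form a vertex cover of size at most $t$.

Conversely, take $A_{v,1},A_{v,3},A_{v,5}$ on a vertex cover and $A_{v,2},A_{v,4}$ elsewhere. Thus $\tau=2|V|+t^*$, where $t^*$ is the vertex cover number. Since $t^*\ge|V|/2$, we get $(1+\delta)\tau-2|V|\le(1+5\delta)t^*$. $\square$

LEMMA 5. *For fixed $\epsilon\in(0,1/2]$, this system can be $K$-represented on an ultrametric by power tariffs with exponents in $[1-\epsilon,1]$, in time polynomial in $M$ and $\log K$.*

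PROOF. Let $D=\lceil2M/\epsilon\rceil$ and $Q=D-2M$, so that $Q\ge D/2$.

*Tariffs.* Give $A_{v,1},\dots,A_{v,5}$ the *ranks*

$$2e<2e+1<2e'<2e'+1<2e''.$$

All ranks lie in $[2,2M]$. A set contains an edge exactly when its rank is twice the number of that edge. A center of rank $\sigma$ has tariff $K^{\sigma^2}x^{(Q+\sigma)/D}$, whose exponent lies in $[1-\epsilon,1]$. At distance $K^{Dh}$ it charges $K^{\varphi(\sigma,h)}$, where

$$\varphi(\sigma,h)=(Q+\sigma)h+\sigma^2.$$

*The tree.* Centers and clients are the leaves of a rooted tree whose internal nodes have integer labels. Two leaves whose lowest common ancestor has label $h$ are at distance $K^{Dh}$. Let $h_a=-5M\cdot4^{5-a}$ for $a=1,\dots,5$.

- For each vertex $v$ and $a=1,\dots,4$ there is a node $u_{v,a}$ with label $h_a$. Two of its children are the client $v_a$ and the center $A_{v,a+1}$. The third is $u_{v,a-1}$ if $a>1$, and the center $A_{v,1}$ if $a=1$.
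- The nodes $u_{v,4}$ have a common parent with label $h_5$.
- Above that parent is a path with one node for each edge $e=M,M-1,\dots,1$. This node has label $-4e$ and has the client $e$ as a child.

Labels increase toward the root, so the distances form an ultrametric.

*Edge clients.* Client $e$ meets every center at label $-4e$. Give it demand $K^{-\varphi(2e,-4e)}$. This is an integer, because $\varphi(2e,-4e)=-4eQ-4e^2<0$. We have

$$\varphi(\sigma,-4e)-\varphi(2e,-4e)=(\sigma-2e)^2.$$

So its weighted cost is 1 at the sets containing $e$, and at least $K$ at all others.

*Vertex clients.* Let $\sigma_a$ be the rank of $A_{v,a}$, and give $v_a$ demand $K^{-\varphi(\sigma_a,h_a)}$. This is an integer, because

$$\varphi(\sigma_a,h_a)=Qh_a+\sigma_a(h_a+\sigma_a)\le Qh_a\le2Dh_{a+1}<0.\tag{2}$$

Client $v_a$ meets $A_{v,1},\dots,A_{v,a+1}$ at label $h_a$. For integers $\sigma<2M$,

$$\varphi(\sigma+1,h_a)-\varphi(\sigma,h_a)=h_a+2\sigma+1\le-1.$$

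Hence its weighted cost is 1 at $A_{v,a}$, less than 1 at $A_{v,a+1}$, and at least $K$ at $A_{v,b}$ for $b<a$.

It meets every other center at a negative label $h\ge h_{a+1}$. There $\varphi(\sigma,h)\ge Dh\ge Dh_{a+1}$, so by (2) the weighted cost is at least $K^{-Dh_{a+1}}\ge K$. The sets containing $v_a$ are exactly $A_{v,a}$ and $A_{v,a+1}$, as required.

All multipliers, demands, connection costs and nonzero distances are powers of $K$ with integer exponents of absolute value $O(M^2/\epsilon)$. $\square$

THEOREM 2. *There is an absolute constant $\delta>0$ with the following property. Consider either 2-piece tariffs on the line, or power tariffs on ultrametrics with exponents in $[1-\epsilon,1]$ for any fixed $\epsilon\in(0,1/2]$. Let demands be in binary, and let $\rho$ be at most exponential. Unless P = NP, no polynomial time algorithm is a $(\rho,1+\delta)$-approximation for $k$-median, and none guarantees $C(S)+\rho F(S)\le\rho\,\mathrm{OPT}$ for facility location.*

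PROOF. Number the elements so that $v_1,\dots,v_4$ are consecutive for every $v$. Each set is then a union of at most two intervals, so Lemma 3 gives a representation with two pieces. Lemma 5 gives one with power tariffs. Apply parts 2 and 3 of Lemma 2, Claim 1 and [1], with $\delta=\eta/5$. $\square$

## 4. A MATCHING APPROXIMATION

We now show that Theorem 1 has the right leading constant in terms of $p$ and $W$. The algorithm filters a fractional solution as in Lin and Vitter [13]. It then samples centers and repairs the outcome, following the alteration method for covering problems (see Srinivasan [14]).

The difficulty is the cost of the repair. Splitting centers into pieces loses a factor $p$, and a few unserved clients could require as many centers as all the clients together. We show that each piece is needed only if one particular client, its *leader*, is left unserved. Sampling at rate about $\ln p$ makes this rare enough to cancel the factor $p$.

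### 4.1 Sampling

Fix a feasible solution $(x,y)$ and an integer $\gamma\ge3$. For client $j$ let $C_j=\sum_ic_{ij}x_{ij}$, and regard $(x_{ij})_i$ as a unit of mass. For each $i$ fix a piece $\pi(i,j)$ of $g_i$ that attains $c_{ij}$. Pieces of different centers are regarded as distinct. Divide the mass as follows, splitting the mass of a center where necessary.

1. Discard the mass $1/\gamma$ of largest cost $c_{ij}$. Let $R_j$ be the largest cost that remains. Then $R_j\le\gamma C_j$.
2. Of the rest, call *steep* the mass $1/\gamma$ whose pieces $\pi(i,j)$ have the largest multipliers.
3. Call the remaining mass $1-2/\gamma$ *flat*.

We say that $\pi(i,j)$ is steep, or flat, for $j$ if $i$ carries positive mass of that kind. If a piece is steep for some client, its *leader* is such a client with the smallest $R_j$, with ties broken arbitrarily.

We draw a random set $S_1$ of centers such that

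$$\Pr[S_1\cap A=\emptyset]\le\exp\Big(-\gamma\sum_{i\in A}y_i\Big)\qquad\text{for every set }A\text{ of centers.}\tag{3}$$

For facility location, include each $i$ independently with probability $\min(1,\gamma y_i)$. For $k$-median, where $\sum_iy_i\le k$, make $\gamma k$ independent draws. Each draw returns $i$ with probability $y_i/k$, and nothing with the remaining probability. Both rules satisfy (3).

A client is *missed* if no piece that is flat for it belongs to a center of $S_1$. By (3), this has probability at most $e^{2-\gamma}$. Let

$$D_j=\min\Big(R_j,\ \min_{i\in S_1}c_{ij}\Big).$$

A client that is not missed is served by $S_1$ at unit cost $D_j$.

LEMMA 6. $\mathbf E[D_j]\le C_j$.

PROOF. Let $X(s)=\sum_{i:c_{ij}\le s}x_{ij}$. For $s<R_j$ we have $X(s)\le1-1/\gamma$. On the interval $[0,1-1/\gamma]$ the inequality $e^{-\gamma X}\le1-X$ holds at both endpoints, and hence throughout by convexity. By (3),

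$$\mathbf E[D_j]\le\int_0^{R_j}e^{-\gamma X(s)}\,ds\le\int_0^\infty(1-X(s))\,ds=C_j.\qquad\square$$

### 4.2 Serving the missed clients

Let $i(\pi)$ be the center that owns piece $\pi$, and define

$$Z=\gamma\sum_{\pi\text{ with a missed leader}}F_{i(\pi)}\,y_{i(\pi)}\;+\;3\sum_{j\text{ missed}}w_jR_j,\qquad\Phi=\sum_jw_jD_j+3Z.$$

LEMMA 7. *Given $S_1$, one can find in polynomial time a set $S\supseteq S_1$ with $C(S)+3F(S\setminus S_1)\le\Phi$.*

PROOF. Form an instance with affine tariffs whose clients are the missed clients. It has one center for each piece $\pi$, located at $i(\pi)$. This center is free if $i(\pi)\in S_1$, and costs $F_{i(\pi)}$ otherwise. We exhibit a fractional solution of value at most $Z$.

Open every free piece fully. Open every other piece $\pi$ with a missed leader to extent $\gamma y_{i(\pi)}$.

Each missed client $j$ scales its steep mass by $\gamma$, so that it totals one. Consider the portion on a piece $\pi=\pi(i,j)$, which is at most $\gamma y_i$, and let $\ell$ be the leader of $\pi$. If $\ell$ is missed, send this portion to $\pi$, at unit cost at most $R_j$.

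Otherwise some piece $\pi'=\pi(i',\ell)$ with $i'\in S_1$ is flat for $\ell$, and we send the portion to $\pi'$. Write $\pi(x)=b+fx$ and $\pi'(x)=b'+f'x$. Since $\pi$ is steep for $\ell$, we have $f'\le f$ and $\pi=\pi(i,\ell)$. Therefore

$$\begin{aligned}
b'+f'd(i',j)&\le\big(b'+f'd(i',\ell)\big)+f\,d(i,\ell)+f\,d(i,j)\\
&\le R_\ell+R_\ell+R_j\ \le\ 3R_j,
\end{aligned}$$

where the last step uses the choice of the leader. The solution is feasible and has value at most $Z$.

Lemma 1 now returns a set of pieces whose connection cost plus three times their opening cost is at most $3Z$. Add their centers to $S_1$. A tariff is at most each of its pieces, so the missed clients pay no more in the original instance. Every other client pays at most $w_jD_j$. $\square$

### 4.3 Analysis of the approximation

Given $\epsilon\in(0,1]$, let $L=\ln(3p/\epsilon)$ and $\gamma=\lceil L+\ln L+6\rceil$. The function $te^{-t}$ decreases for $t\ge1$, and $L+\ln L+6\le7L$. Hence $12p\gamma e^{2-\gamma}\le28e^{-4}\epsilon\le\epsilon$.

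Each center has at most $p$ pieces, and $R_j\le\gamma C_j$. It follows that $\mathbf E[Z]\le\gamma e^{2-\gamma}(pF(y)+3C(x))$. With Lemma 6 this gives

$$\mathbf E[\Phi]\le C(x)+\frac\epsilon4\big(F(y)+3C(x)\big).\tag{4}$$

Both $\Phi$ and $F(S_1)$ are affine combinations of polynomially many indicators of events $S_1\cap A=\emptyset$. For $D_j$ this is seen by sorting the costs $c_{ij}$. Under either sampling rule, the probability of such an event, given some of the random choices, is an explicit product. So the method of conditional expectations deterministically finds an outcome in which $\Phi$, or alternatively $F(S_1)+\Phi$, is at most its mean.

THEOREM 3. *For $p$-piece tariffs in any metric space, there are deterministic polynomial time algorithms that find*

1. *a facility location solution of cost at most $(\ln p+\ln\ln(3p)+O(1))\,\mathrm{LP}$;*
2. *a facility location solution of cost at most $(1+o(1))\ln\ln W\cdot\mathrm{LP}$ as $W\to\infty$, regardless of $p$;*
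3. *for $\epsilon\in(0,1]$, a $(1+\epsilon,\beta)$-approximation for $k$-median with $\beta=\ln(p/\epsilon)+\ln\ln(3p/\epsilon)+O(1)$.*

PROOF. For part 1 take $\epsilon=1$. Since $\mathbf E[F(S_1)]\le\gamma F(y)$, Lemma 7 and (4) give

$$F(S)+C(S)\le F(S_1)+\Phi\le\Big(\gamma+\frac14\Big)F(y)+\frac74\,C(x).\tag{5}$$

Apply this to an optimal $(x,y)$.

For part 2 we reduce the number of pieces. Let $(x,y)$ and $\alpha$ be optimal primal and dual solutions. By complementary slackness, $x_{ij}>0$ implies $c_{ij}\le\alpha_j\le\mathrm{LP}$.

Put $P_s=2^s\,\mathrm{LP}/W$ for $s=0,\dots,\lceil\log_2W\rceil$. For each center $i$ and each $s$, consider the clients with $c_{ij}\le P_s$. If there are any, keep the piece $\pi(i,j)$ of the one farthest from $i$. This piece charges at most $P_s$ to all of them. A center left with no piece keeps an arbitrary one.

The new tariffs are at least the old ones and have $O(\log W)$ pieces. On the support of $x$ they charge at most $2c_{ij}+\mathrm{LP}/W$, so the connection cost of $x$ becomes at most $2C(x)+\mathrm{LP}$. By (5) we obtain cost at most $(\gamma+2)\,\mathrm{LP}$, where now $\gamma=(1+o(1))\ln\ln W$.

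For part 3, let $(x,y)$ minimize $C(x)$ under the additional constraint $\sum_iy_i\le k$. Then $C(x)$ is at most the $k$-median optimum. If $C(x)>0$, give every center opening cost $z=C(x)/k$, so that $F(y)\le C(x)$. By (4) we find an outcome with $\Phi\le(1+\epsilon)C(x)$. Lemma 7 gives $C(S)\le(1+\epsilon)C(x)$ and $|S\setminus S_1|\le2k/3$.

If $C(x)=0$, use an opening cost $z>0$ such that $zk$ is smaller than every positive $c_{ij}$. Then $\Phi\le zk/4$, so $C(S)=0$ and $|S\setminus S_1|\le k$. In both cases $|S|\le(\gamma+1)k$. $\square$

## 5. CONCLUDING REMARKS

Theorems 1 and 3 determine, up to lower order terms, how the guarantee for center multipliers degrades as tariffs gain pieces. Theorem 2 shows that the inequality $C+3F\le3\,\mathrm{OPT}$, on which the bicriteria argument of [2] rests, is more fragile. With demands in binary and unless P = NP, a polynomial time algorithm cannot retain it with any constant once there is a second piece or a varying exponent.

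Our lower bounds do not apply to affine tariffs or to min-sum $k$-clustering itself. We also leave two questions open. The first is whether a constant factor is possible for explicitly listed unit demands; by Corollary 1, such a result could not be proved against the standard relaxation. The second is whether facility location with power tariffs has a constant factor approximation.

## 6. REFERENCES

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.

[2] Y. Bartal, M. Charikar, and D. Raz. Approximating min-sum $k$-clustering in metric spaces. In *Proceedings of STOC*, 2001.

[3] B. Behsaz, Z. Friggstad, M. R. Salavatipour, and R. Sivakumar. Approximation algorithms for min-sum $k$-clustering and balanced $k$-median. *Algorithmica*, 81, 2019.

[4] J. Byrka and M. Lewandowski. Concave connection cost facility location and the star inventory routing problem. In *Proceedings of WAOA*, 2020.

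[5] D. Chakrabarty, P. Goyal, and R. Krishnaswamy. The non-uniform $k$-center problem. In *Proceedings of ICALP*, 2016.

[6] T. M. Chan and E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Computational Geometry*, 47, 2014.

[7] V. Cohen-Addad, Karthik C. S., and E. Lee. On approximability of clustering problems without candidate centers. In *Proceedings of SODA*, 2021.

[8] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014.

[9] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *Journal of Algorithms*, 31, 1999.

[10] D. S. Hochbaum. Heuristics for the fixed cost median problem. *Mathematical Programming*, 22, 1982.

[11] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48, 2001.

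[12] S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Information and Computation*, 222, 2013.

[13] J.-H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In *Proceedings of STOC*, 1992.

[14] A. Srinivasan. New approaches to covering and packing problems. In *Proceedings of SODA*, 2001.

[15] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of STOC*, 2001.
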